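\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[text={38pc,650pt},centering]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bga}{\boldsymbol{\gamma}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\mm}{\mathbf{m}}
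\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title[Short proofs for the multispecies Curie--Weiss model]{A short proof of the central limit theorem for the non-convex multispecies Curie--Weiss model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the central limit theorems of Camilli, Mingione and Osabutey for the multispecies Curie--Weiss model with an arbitrary symmetric interaction matrix. As in their work, the magnetization is centered at a non-degenerate maximizer of the mean-field functional, and the relative sizes of the species converge at rate $N^{-1/2}$ or faster. The proof consists of a change of measure and a one-dimensional moment bound. It applies to Ising spins and to every other prior on $[-1,1]$ that is not a point mass. The same bound gives the limiting pressure, for every prior on $[-1,1]$, as a sup--inf. The inf--sup formula stated by those authors is false in general: we give a counterexample, and a necessary and sufficient condition for it to hold.
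\end{abstract}

\maketitle

\section{Introduction}

In the multispecies Curie--Weiss model the spins are divided into finitely many groups, and the coupling between two spins depends only on their groups. The pressure of the two-species model was found in \cite{GC}, and bipartite and multipartite ferromagnets were studied in \cite{BGG,GT}. Limit laws for the magnetization were obtained in \cite{FC} by the Gaussian transform of Ellis and Newman \cite{EN}, which requires a convex interaction. Further results were proved by Stein's method \cite{KLSS} and by the method of moments \cite{KT}.

Camilli, Mingione and Osabutey \cite{CMO} consider an arbitrary symmetric interaction matrix. For Ising spins they prove a central limit theorem (CLT) when the mean-field functional has a unique, non-degenerate maximizer, and a conditional CLT when it has several non-degenerate maximizers. Their method, which follows \cite{MSB,CoMO}, is to expand a perturbed partition function. This takes a concentration estimate on a shrinking box, Stirling and digamma asymptotics, a Riemann sum estimate, a Laplace approximation, and expansions of an $N$-dependent maximizer in the perturbation and in the sizes of the species. A separate interpolation argument is devoted to the pressure.

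The purpose of this paper is to replace all of these steps by a single estimate. We compare the Gibbs measure with the product measure that has the right means. The density between the two is the exponential of a quadratic polynomial in the rescaled magnetization. The result therefore follows from the CLT for independent variables, provided that this density is uniformly integrable. The hypothesis on the maximizer implies that the polynomial is at most a constant plus a fraction $s<1$ of the Cram\'er rate function, on the whole region of interest. Whatever the interaction, the rate function is a sum over the species. Uniform integrability thus reduces to a one-dimensional consequence of Markov's inequality (Lemma \ref{lem:moment}). The same lemma gives the pressure.

The ingredients are classical. Exponential tilting followed by the CLT underlies the Laplace approximations of Martin-L\"of \cite{ML} and Bolthausen \cite{Bol} for sums of i.i.d.\ variables. These need no convexity and are the closest predecessors of our argument. See also \cite{MN} for the one-species model viewed as a change of measure. In \cite{Bol}, which works in Banach spaces, the central, intermediate and large deviation ranges are estimated separately. The scalar inequality behind Lemma \ref{lem:moment} is known from the proof of Mogulskii's theorem \cite[Lemma 5.1.14]{DZ}, and we prove it in full. Our contribution is to use it to dominate the Gibbs weight on all scales at once, so that no integral has to be split or expanded. The only limit theorem we import is the CLT for bounded i.i.d.\ variables.

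One statement of \cite{CMO} cannot be proved as printed: its formula for the pressure has the infimum and the supremum in the wrong order (Proposition \ref{prop:order}). The correct order is that of Bogoliubov's variational principle. We refer to \cite{BP,BPL} for the general theory of this principle, in which it is known that the two operations need not commute.

Section 2 fixes the notation and Section 3 states the results. The two theorems are proved in Section 4, and Section 5 contains closing remarks. Appendix A derives the mean-field equation. Appendix B, on which the theorems do not depend, treats the inf--sup formula.

\section{Model Description and Definitions}

Let $\rho$ be a probability measure on $[-1,1]$. Partition $\{1,\dots,N\}$ into $K$ species $\Lambda_1,\dots,\Lambda_K$ of sizes $N_1,\dots,N_K$. We assume throughout that
\[
\alpha_{N,p}:=N_p/N\longrightarrow\alpha_p>0,\qquad p\le K,
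\]
and write $\al_N=\diag(\alpha_{N,p})$ and $\al=\diag(\alpha_p)$. Positivity of the $\alpha_p$ is implicit in \cite{CMO}, where $\al$ is inverted.

The magnetization of $\sigma\in[-1,1]^N$ is the vector $\mm_N$ with entries $m_p=N_p^{-1}\sum_{i\in\Lambda_p}\sigma_i$. Given a symmetric matrix $\bJ\in\R^{K\times K}$ and a vector $\bh\in\R^K$, the Hamiltonian is
\begin{equation}\label{eq:H}
H_N=-\frac N2(\mm_N,\Delta_N\mm_N)-N(\al_N\bh,\mm_N),\qquad \Delta_N=\al_N\bJ\al_N .
\end{equation}
The Gibbs measure, the partition function and the pressure are
\[
d\cG_N=\frac{e^{-H_N}}{Z_N}\,d\rho^{\otimes N},\qquad Z_N=\int e^{-H_N}d\rho^{\otimes N},\qquad p_N=\frac1N\log Z_N .
\]

The prior enters the results through
\[
\psi(u)=\log\int e^{u\sigma}d\rho(\sigma),\qquad I(x)=\sup_{u\in\R}\{ux-\psi(u)\}\in[0,\infty].
\]
The numbers $\psi'(u)$ and $\psi''(u)$ are the mean and the variance of the tilted law $d\rho_u=e^{u\sigma-\psi(u)}d\rho$. The function $I$ is convex and lower semicontinuous. Since $\psi$ is smooth and convex,
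\begin{equation}\label{eq:young}
I(x)-ux+\psi(u)\ge0,\qquad\text{with equality if and only if } x=\psi'(u).
\end{equation}
With $\Delta=\al\bJ\al$, define on $[-1,1]^K$
\begin{equation}\label{eq:f}
\Phi(\bx)=\frac12(\bx,\Delta\bx)+(\al\bh,\bx),\qquad f(\bx)=\Phi(\bx)-\sum_{p=1}^K\alpha_pI(x_p).
\end{equation}
The mean-field functional $f$ is upper semicontinuous and not identically $-\infty$, so it attains a finite maximum $f^*$.

For Ising spins, $\rho=\frac12(\delta_{-1}+\delta_1)$, one has $\psi=\log\cosh$ and
\[
I(x)=\log2+\tfrac{1+x}2\log\tfrac{1+x}2+\tfrac{1-x}2\log\tfrac{1-x}2 .
\]
In this case $f$ is the function in \cite[(3.3)]{CMO} minus the constant $\log 2$.

\section{Main Results}

\subsection{Thermodynamic limit of the pressure}

Choose an orthonormal eigenbasis of $\Delta$, with eigenvalues $\lambda_1,\dots,\lambda_a\le0\le\lambda_{a+1},\dots,\lambda_K$. Let $E_-$ be the span of the first $a$ vectors and $E_+$ the span of the others. Write $\Delta=\Delta_-+\Delta_+$, where $\Delta_\pm$ equals $\Delta$ on $E_\pm$ and vanishes on $E_\mp$. The variational function of \cite{CMO} is
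\[
p_{var}(\bz)=-\frac12(\bz,\Delta\bz)+\sum_{p=1}^K\alpha_p\,\psi\big((\bJ\al\bz+\bh)_p\big),\qquad\bz\in\R^K .
\]

\begin{thm}\label{thm:pressure}
For every prior $\rho$ on $[-1,1]$, every symmetric $\bJ$ and every $\bh$,
\[
\lim_{N\to\infty}p_N=f^*=\sup_{\by\in E_+}\,\inf_{\bx\in E_-}p_{var}(\bx+\by).
\]
\end{thm}

The first equality is also a standard consequence of the theorems of Cram\'er and Varadhan \cite{DZ}, which we shall not need. Theorem 3.1 of \cite{CMO} asserts the formula with the opposite order,
\begin{equation}\label{eq:infsup}
\lim_{N\to\infty}p_N=\inf_{\bx\in E_-}\,\sup_{\by\in E_+}p_{var}(\bx+\by).
\end{equation}
The next statement determines when this is true.

\begin{prop}\label{prop:order}
Let $\bmu$ be a global maximizer of $f$. Then \eqref{eq:infsup} holds if and only if
\begin{equation}\label{eq:criterion}
f(\mm)\le f^*+\frac12\big(\mm-\bmu,\Delta_-(\mm-\bmu)\big)\qquad\text{for all }\mm\in[-1,1]^K .
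\end{equation}
This condition is satisfied when $\Delta$ is positive or negative semidefinite. It fails for Ising spins with
\[
K=2,\qquad\alpha_1=\alpha_2=\tfrac12,\qquad\bh=\mathbf0,\qquad\bJ=8\begin{pmatrix}3&4\\4&-3\end{pmatrix}.
\]
In this example the left side of \eqref{eq:infsup} is at most $8$, and the right side is at least $9-\log2$.
\end{prop}

\subsection{Fluctuations of the magnetization}

We now assume that
\begin{equation}\label{eq:rate}
\sqrt N(\al_N-\al)\longrightarrow\diag(\bga)\qquad\text{for some }\bga\in\R^K .
\end{equation}
If $\rho$ is not a point mass, $f$ is smooth near every local maximizer $\bmu$ at which it is finite (Lemma \ref{lem:mf}). We denote its Hessian there by $\cH_f(\bmu)$.

\begin{thm}\label{thm:clt}
Assume \eqref{eq:rate} and that $\rho$ is not a point mass.
\begin{enumerate}
\item[(i)] If $f$ has a unique global maximizer $\bmu$, and $\cH_f(\bmu)\prec0$, then under $\cG_N$
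\begin{equation}\label{eq:clt}
\sqrt N\sqrt{\al_N}\,(\mm_N-\bmu)\ \xrightarrow[N\to\infty]{\mathcal D}\ \mathcal N\big(\boldsymbol\nu,\,-\sqrt{\al}\,\cH_f^{-1}(\bmu)\sqrt{\al}\big),
\end{equation}
where $\boldsymbol\nu=-\sqrt{\al}\,\cH_f^{-1}(\bmu)\,\al\,\bJ\diag(\bmu)\,\bga$.
\item[(ii)] Let $A\subset[-1,1]^K$ be a Borel set and let $\bmu\in\operatorname{int}(A)$. If $f(\bmu)>f(\bx)$ for all $\bx\in\operatorname{cl}(A)\setminus\{\bmu\}$, and $\cH_f(\bmu)\prec0$, then \eqref{eq:clt} holds under $\cG_N(\,\cdot\mid\mm_N\in A)$.
\end{enumerate}
\end{thm}

\begin{rem}
For Ising spins $\mm_N$ takes finitely many values, so $A$ need not be Borel, and (i) and (ii) give Theorems 3.2 and 3.3 of \cite{CMO}. The hypothesis made there is $\al_N=\al+N^{-\theta}\diag(\boldsymbol\beta)$. It implies \eqref{eq:rate}, with $\bga=\boldsymbol\beta$ if $\theta=\frac12$ and $\bga=\mathbf0$ if $\theta>\frac12$. We have corrected two misprints. The covariance in \cite{CMO} lacks the minus sign that makes it positive definite. Also, the $\beta_p$ are required there to be positive, although they must sum to zero; we place no restriction on their signs. Note that in (ii) the point $\bmu$ need not be a global maximizer.
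\end{rem}

\section{Proofs}

For $\bu\in\R^K$, let $\PP_{\bu}$ be the law under which the spins are independent and those of species $p$ have distribution $\rho_{u_p}$. Thus
\begin{equation}\label{eq:tilt}
\frac{d\PP_{\bu}}{d\rho^{\otimes N}}=\exp\sum_{p=1}^KN_p\big(u_pm_p-\psi(u_p)\big).
\end{equation}
We write $\E_{\bu}$ for its expectation, and set
\[
R_{\bu}(\bx)=\sum_{p=1}^K\alpha_p\,r_p(x_p),\qquad r_p(x)=I(x)-u_px+\psi(u_p)\ge0 .
\]
Both theorems rest on the following bound.

\begin{lemma}\label{lem:moment}
For every $\bu\in\R^K$ and $s\in(0,1)$,
\[
\limsup_{N\to\infty}\E_{\bu}\,e^{sNR_{\bu}(\mm_N)}\le\Big(\frac2{1-s}\Big)^K .
\]
\end{lemma}

\begin{proof}
Fix $p$, and let $F(x)=\PP_{\bu}(m_p\le x)$ and $G(x)=\PP_{\bu}(m_p\ge x)$. Markov's inequality, applied to $F$ if $t\le0$ and to $G$ if $t\ge0$, gives
\[
\min\{F(x),G(x)\}\le\inf_{t\in\R}\E_{\bu}e^{tN_p(m_p-x)}
=\inf_{t\in\R}e^{-N_p(tx-\psi(u_p+t)+\psi(u_p))}=e^{-N_pr_p(x)} .
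\]
As for any real random variable, $\PP_{\bu}(F(m_p)\le v)\le v$ and $\PP_{\bu}(G(m_p)\le v)\le v$ for $v\in[0,1]$. Hence
\[
\E_{\bu}e^{sN_pr_p(m_p)}\le\E_{\bu}\big[F(m_p)^{-s}+G(m_p)^{-s}\big]\le2\int_0^1v^{-s}\,dv=\frac2{1-s}.
\]
Apply this with $s$ replaced by $s\alpha_p/\alpha_{N,p}$, which tends to $s$, and multiply over the independent species.
\end{proof}

The choice of $\bu$ is dictated by the usual mean-field equation (Lemma \ref{lem:mf}). At a local maximizer $\bmu$ with $f(\bmu)>-\infty$ it reads
\begin{equation}\label{eq:mf}
\mu_p=\psi'(u_p)\quad(p\le K),\qquad\text{where }\bu=\bJ\al\bmu+\bh .
\end{equation}
For this $\bu$ we have $\E_{\bu}\mm_N=\bmu$, $\nabla\Phi(\bmu)=\al\bu$ and, by \eqref{eq:young}, $I(\mu_p)=u_p\mu_p-\psi(u_p)$. Expanding the quadratic $\Phi$ around $\bmu$ therefore gives the exact identity
\begin{equation}\label{eq:identity}
f(\bx)-f(\bmu)=\frac12\big(\bx-\bmu,\Delta(\bx-\bmu)\big)-R_{\bu}(\bx).
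\end{equation}

\subsection{Proof of Theorem \ref{thm:pressure}}

Since $\al_N\to\al$, we have $-H_N=N\Phi(\mm_N)+o(N)$ uniformly in $\sigma$. Let $\bmu$ be a global maximizer of $f$, and let $\bu$ be as in \eqref{eq:mf}.

\smallskip\noindent\textbf{Step 1: the limit.}
Under $\PP_{\bu}$ each $m_p$ has mean $\mu_p$ and variance at most $1/N_p$. By \eqref{eq:tilt} and Jensen's inequality,
\[
p_N\ge\E_{\bu}\Phi(\mm_N)-\sum_p\alpha_{N,p}\big(u_p\mu_p-\psi(u_p)\big)+o(1)\longrightarrow f(\bmu)=f^* .
\]
In the other direction, $\Phi=f+R_{\mathbf0}$ gives $\Phi\le sf^*+sR_{\mathbf0}+(1-s)\max\Phi$ for $s\in(0,1)$. Hence
\[
p_N\le sf^*+(1-s)\max\Phi+\frac1N\log\E_{\mathbf0}\,e^{sNR_{\mathbf0}(\mm_N)}+o(1).
\]
By Lemma \ref{lem:moment} the third term tends to zero. Letting $N\to\infty$ and then $s\uparrow1$, we obtain $\lim p_N=f^*$.

\smallskip\noindent\textbf{Step 2: the sup--inf.}
Put $\bM(\bz)=\psi'(\bJ\al\bz+\bh)$, with $\psi'$ acting on each entry. Then $\nabla p_{var}(\bz)=\Delta(\bM(\bz)-\bz)$. By \eqref{eq:young}, $\psi(v)=\max_{|m|\le1}\{vm-I(m)\}$. Completing the square, we get
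\begin{equation}\label{eq:dual}
p_{var}(\bz)=\max_{\mm\in[-1,1]^K}\Big\{f(\mm)-\frac12\big(\mm-\bz,\Delta(\mm-\bz)\big)\Big\},
\end{equation}
and the maximum is attained at $\mm=\bM(\bz)$.

Fix $\by\in E_+$. On $\by+E_-$ the function $p_{var}$ is convex. It is constant along $\ker\Delta=\ker(\bJ\al)$, and it grows quadratically along the span of the eigenvectors with $\lambda_i<0$, because $\psi$ is Lipschitz. So it attains its minimum on $\by+E_-$ at some point $\bz$. There the gradient is orthogonal to $E_-$, that is, $\Delta_-\bw=\mathbf0$ for $\bw=\bM(\bz)-\bz$. By \eqref{eq:dual},
\[
p_{var}(\bz)=f(\bM(\bz))-\tfrac12(\bw,\Delta_+\bw)\le f^* .
\]
Thus the sup--inf is at most $f^*$. Conversely, $\bM(\bmu)=\bmu$, so $\bmu$ is a critical point of $p_{var}$ with value $f^*$. By convexity it minimizes $p_{var}$ on $\bmu+E_-$, and the sup--inf is at least $f^*$.\qed

\subsection{Proof of Theorem \ref{thm:clt}}

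Part (i) is the case $A=[-1,1]^K$ of part (ii), since $\bmu\in(-1,1)^K$ by Lemma \ref{lem:mf}. To prove (ii), take $\bu$ as in \eqref{eq:mf}, and write $\cH=\cH_f(\bmu)$ and $\bY_N=\sqrt N(\mm_N-\bmu)$.

\smallskip\noindent\textbf{Step 1: change of measure.}
Expanding \eqref{eq:H} around $\bmu$ shows that $-H_N-N(\al_N\bu,\mm_N)$ equals a constant plus $Q_N(\bY_N)$, where
\[
Q_N(\by)=\frac12(\by,\Delta_N\by)+(\bb_N,\by),\qquad\bb_N=\al_N\bJ\sqrt N(\al_N-\al)\bmu .
\]
By \eqref{eq:tilt}, the restriction of $\cG_N$ to $\{\mm_N\in A\}$ is therefore proportional to $W_N\,d\PP_{\bu}$, with
\[
W_N=\mathbf1_{\{\mm_N\in A\}}\,e^{Q_N(\bY_N)} .
\]
By \eqref{eq:rate}, $\Delta_N\to\Delta$ and $\bb_N\to\bb:=\al\bJ\diag(\bmu)\bga$. Set $Q(\by)=\frac12(\by,\Delta\by)+(\bb,\by)$.

\smallskip\noindent\textbf{Step 2: uniform integrability.}
There is $c>0$ such that $f(\bx)-f(\bmu)\le-c|\bx-\bmu|^2$ on $\operatorname{cl}(A)$. On a small open ball around $\bmu$ this follows from $\cH\prec0$. The rest of $\operatorname{cl}(A)$ is compact, so there the upper semicontinuous function $f-f(\bmu)$ is bounded above by a negative constant. By \eqref{eq:identity} it follows that
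\[
\tfrac12(\bY_N,\Delta\bY_N)+c|\bY_N|^2\le NR_{\bu}(\mm_N)\qquad\text{on }\{\mm_N\in A\}.
\]
Fix $s\in(0,1)$ so close to $1$ that, in operator norm, $\|s^{-2}\Delta_N-\Delta\|\le c$ for all large $N$. Since $\bb_N$ is bounded, $s^{-2}(\bb_N,\by)\le\frac c2|\by|^2+C$ with $C$ independent of $N$ and $\by$. Hence $s^{-2}Q_N(\bY_N)\le NR_{\bu}(\mm_N)+C$ on $\{\mm_N\in A\}$ for large $N$, that is,
\[
W_N^{1/s}\le e^{sC}\,e^{sNR_{\bu}(\mm_N)} .
\]
By Lemma \ref{lem:moment}, $\limsup_N\E_{\bu}W_N^{1/s}<\infty$. As $1/s>1$, the $W_N$ are uniformly integrable.

\smallskip\noindent\textbf{Step 3: the limit.}
Under $\PP_{\bu}$, the classical CLT shows that $\bY_N$ converges in law to a centered Gaussian vector $\bY$. Its inverse covariance is $\diag(\alpha_p/\psi''(u_p))$, which equals $\Delta-\cH$ by Lemma \ref{lem:mf}. Moreover $\PP_{\bu}(\mm_N\in A)\to1$, because $\bmu\in\operatorname{int}(A)$.

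Let $\varphi:\R^K\to\R$ be bounded and continuous. By Slutsky's lemma and continuous mapping, $\varphi(\bY_N)W_N$ converges in law to $\varphi(\bY)e^{Q(\bY)}$. By Step 2 the expectations converge too. The case $\varphi=1$ shows that $\E_{\bu}W_N>0$ for large $N$, and so
\[
\int\varphi(\bY_N)\,d\cG_N(\,\cdot\mid\mm_N\in A)
=\frac{\E_{\bu}[\varphi(\bY_N)W_N]}{\E_{\bu}W_N}
\longrightarrow\frac{\E[\varphi(\bY)e^{Q(\bY)}]}{\E\,e^{Q(\bY)}} .
\]
The limit law has Lebesgue density proportional to
\[
\exp\Big(Q(\by)-\tfrac12\big(\by,(\Delta-\cH)\by\big)\Big)=\exp\Big(\tfrac12(\by,\cH\by)+(\bb,\by)\Big),
\]
so it is $\mathcal N(-\cH^{-1}\bb,-\cH^{-1})$. Multiplying $\bY_N$ by $\sqrt{\al_N}\to\sqrt{\al}$ gives \eqref{eq:clt}.\qed

\section{Conclusion}

The limiting pressure and the Gaussian fluctuations at non-degenerate maximizers both follow from Lemma \ref{lem:moment}, a statement about independent spins. The signs of the eigenvalues of $\bJ$ play no part in the proof of the CLT, and matter only when $f^*$ is rewritten in terms of $p_{var}$. The shift $\boldsymbol\nu$ comes from the linear term $\bb_N$, which is the field left over when a system with sizes $\al_N$ is tilted according to the limiting sizes $\al$. The argument does not cover degenerate maximizers, where the constant $c$ in the proof of Theorem \ref{thm:clt} does not exist, and we have not addressed rates of convergence.

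\appendix

\section{Technical tools}

For Ising spins the next lemma is the familiar equation $\bmu=\tanh(\bJ\al\bmu+\bh)$, together with $I''(x)=1/(1-x^2)$.

\begin{lemma}\label{lem:mf}
Every local maximizer $\bmu\in[-1,1]^K$ of $f$ with $f(\bmu)>-\infty$ satisfies \eqref{eq:mf}. If $\rho$ is not a point mass, then $\bmu\in(-1,1)^K$, the function $f$ is smooth near $\bmu$, and
\[
\cH_f(\bmu)=\Delta-\diag\big(\alpha_p/\psi''(u_p)\big).
\]
\end{lemma}

\begin{proof}
Let $\bu=\bJ\al\bmu+\bh$, fix $p$, and put $x=\psi'(u_p)\in[-1,1]$. Replace $\mu_p$ by $\mu_p+t(x-\mu_p)$ with $t>0$ small. Since $\nabla\Phi(\bmu)=\al\bu$ and $I$ is convex, the increment of $f$ is at least
\[
t\alpha_p\big[u_p(x-\mu_p)-I(x)+I(\mu_p)\big]+\mathcal O(t^2)
=t\alpha_p\big[I(\mu_p)-u_p\mu_p+\psi(u_p)\big]+\mathcal O(t^2).
\]
The last bracket cannot be positive, so $\mu_p=\psi'(u_p)$ by \eqref{eq:young}.

If $\rho$ is not a point mass, then $\psi''>0$, and $\psi'$ is a diffeomorphism from $\R$ onto an open subinterval of $(-1,1)$. The identity $I(\psi'(u))=u\psi'(u)-\psi(u)$ shows that $I$ is smooth on this interval. Differentiating it gives $I'(\psi'(u))=u$, and then $I''(\psi'(u))=1/\psi''(u)$.
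\end{proof}

\section{The order of the infimum and the supremum}

\begin{proof}[Proof of Proposition \ref{prop:order}]
Let $q(\bw)=-\frac12(\bw,\Delta_-\bw)$, which is the square of a seminorm. Take $\bz=\bx+\by$ in \eqref{eq:dual}, with $\bx\in E_-$ and $\by\in E_+$. The expression in braces becomes
\[
f(\mm)+q(\mm-\bx)-\tfrac12\big(\mm-\by,\Delta_+(\mm-\by)\big).
\]
The form in $\Delta_+$ is nonnegative, and vanishes when $\by$ is the projection of $\mm$ on $E_+$. Therefore
\begin{equation}\label{eq:g}
g(\bx):=\sup_{\by\in E_+}p_{var}(\bx+\by)=\max_{\mm\in[-1,1]^K}\{f(\mm)+q(\mm-\bx)\}\ge f^*+q(\bmu-\bx).
\end{equation}
By Theorem \ref{thm:pressure}, formula \eqref{eq:infsup} says that $\inf g=f^*$.

If \eqref{eq:criterion} holds, then $g=f^*$ at the projection of $\bmu$ on $E_-$, so $\inf g=f^*$. Conversely, suppose that $g(\bx_n)\to f^*$. Then $q(\bmu-\bx_n)\to0$ by \eqref{eq:g}, and so $q(\mm-\bx_n)\to q(\mm-\bmu)$ for every $\mm$. Passing to the limit in $f(\mm)+q(\mm-\bx_n)\le g(\bx_n)$ gives \eqref{eq:criterion}.

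If $\Delta\succeq0$, then $\Delta_-=0$ and \eqref{eq:criterion} is trivial. If $\Delta\preceq0$, then $\Delta_-=\Delta$ and \eqref{eq:criterion} follows from \eqref{eq:identity}, because $R_{\bu}\ge0$.

In the example,
\[
\Phi(\mm)=3m_1^2+8m_1m_2-3m_2^2=(2m_1+m_2)^2-(m_1-2m_2)^2 .
\]
The vectors $(2,1)$ and $(1,-2)$ are orthogonal, so $q(\bw)=(w_1-2w_2)^2$. On $[-1,1]^2$ we have $f\le\Phi\le3+8|m_2|-3m_2^2\le8$, whence $\lim p_N\le8$. On the other hand, $f=8-\log2$ at both points $\pm(1,1)$. Using these two points in \eqref{eq:g}, we find for every $\bx\in E_-$
\[
g(\bx)\ge8-\log2+\max_{\pm}\,(x_1-2x_2\pm1)^2\ge9-\log2>8 .\qedhere
\]
\end{proof}

\begin{rem}
By \eqref{eq:g}, the inf--sup is always an upper bound for $\lim p_N$, in agreement with \cite[Lemma 4.1]{CMO}. The proof of the matching lower bound \cite[Lemma 4.2]{CMO} compares $p_N$ with the value of $p_{var}$ at a critical point. The gap is that the inf--sup need not be a critical value. Indeed, by \eqref{eq:dual} every critical value is at most $f^*$.
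\end{rem}

\end{document}
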